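# The Exact Limits of Population Monotonicity in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia (2019) showed that an allocation algorithm satisfying equalized odds and population monotonicity must be very inefficient on some instances. They left open how much such an algorithm can gain over uniform allocation on the others. We strengthen their worst-case theorem to a sharp bound that holds on every instance. With $m$ groups, the efficiency is at most $m/(m-1)$ times that of uniform allocation, plus two units, even if the classifier is perfect. More generally, we determine the optimal factor for all group proportions and all levels of supply. We also give a closed-form algorithm that satisfies equalized odds, population monotonicity, and resource monotonicity. Whenever the scores within each group are spread out, its gain over uniform allocation is optimal up to a factor depending only on the spread. This gain grows linearly with the population, whereas the previously known algorithm gains less than one unit.

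## 1 Introduction

When loans or scholarships are scarce, risk scores are often used to decide who receives them. Machine learning and fair division make different demands on such decisions. *Equalized odds* [7] asks that applicants of the same true type be treated equally, on average, across protected groups. *Population monotonicity* [10] asks that nobody lose out because a competitor withdraws.

Gölz, Kahng, and Procaccia [6] were the first to impose both requirements. Their Theorem 4 says that no algorithm satisfying both approximates the most efficient equalized-odds allocation within a constant factor. As they point out, this is a statement about worst-case inputs, and it does not exclude algorithms that do well on typical ones. On the positive side, they construct an algorithm that beats uniform allocation [6, Proposition 6], but it directs less than one additional unit of the good to positive agents, however large the population. This leaves a basic question: *On a given instance, by how much can an algorithm with both properties beat uniform allocation?*

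We make two contributions. First, we find the exact multiplicative limit. Suppose that the supply covers a fraction $\kappa$ of the agents and that the smallest of the $m$ groups makes up a fraction $\beta$ of them. On every instance, and up to two units of the good, the efficiency is at most
$$\frac{1}{\max\{\kappa,\,1-\beta\}}\;\le\;\frac{m}{m-1}$$
times that of uniform allocation (Theorem 1). The inapproximability theorem of [6] is an immediate consequence. We prove that the factor on the left is best possible for all group proportions and all $\kappa$, even in arbitrarily large populations (Theorem 2).

Second, we determine the order of the best additive gain on individual instances. We give an explicit algorithm, based on ranks within groups, that is also resource monotone (Theorem 3). On every instance with $n$ agents whose scores are spread out within each group, the best possible gain is $\Theta(n\,\kappa\min\{\beta,1-\kappa\})$, and this one algorithm achieves it (Corollary 1).

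The closest earlier work is [6], from which we take the model and two ideas. One is a bound on the allocation of a single bucket, which they use to compute a numerical upper bound on credit data (our Lemma 2). It does not apply to agents who are classified with certainty, and we handle those by adding agents as well as removing them. The other is to obtain monotonicity by staying close to uniform allocation. Their algorithm limits the size of the deviation, whereas ours limit the speed at which it changes. Goethals et al. [5] and Bachmat and Livni Navon [1] bound the cost of group fairness under capacity constraints, but for a fixed population. Dwork and Ilvento [4] study how fairness behaves under composition and in cohort selection. The conflicts between equalized odds and calibration [3, 8] arise within a single instance, whereas ours arise between instances.

## 2 Our Model

We use the model of [6]. There is a fixed list of $m\ge2$ groups. A calibrated classifier labels each agent with her probability $p\in[0,1]$ of being *positive*; otherwise she is *negative*. The $d_g^p$ agents in group $g$ with label $p$ form a *bucket*. Let
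$$D_g=\sum_p d_g^p,\qquad D_g^+=\sum_p p\,d_g^p,\qquad D_g^-=D_g-D_g^+ ,$$
and let $n$, $D^+$, and $D^-$ be the respective sums over all groups. The numbers of positive and negative agents are expectations and need not be integers. An *instance* consists of such a population and a supply $k\in[0,n]$. We require that at least two groups be nonempty and that $D^+,D^->0$. We write
$$\kappa=\frac kn,\qquad \pi=\frac{D^+}{n},\qquad \pi_g=\frac{D_g^+}{D_g},\qquad D_{\min}=\min_g D_g,\qquad \beta=\frac{D_{\min}}n\le\frac1m .$$
A *replica* of an instance multiplies $k$ and all bucket sizes by the same positive integer.

### 2.1 Allocations and Efficiency

An allocation gives $x_g^p\in[0,1]$ to each agent in bucket $(g,p)$, with $\sum_{g,p}d_g^px_g^p=k$. Its *efficiency* is $E=\sum_{g,p}p\,d_g^px_g^p$. The *uniform* allocation gives $\kappa$ to everyone and has efficiency $U=\kappa D^+$. We call $E-U$ the *gain*.

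### 2.2 Equalized Odds

An allocation satisfies *equalized odds* if there are numbers $\rho^+,\rho^-$ such that, for all $g$,
$$\sum_p p\,d_g^px_g^p=\rho^+D_g^+\qquad\text{and}\qquad\sum_p(1-p)\,d_g^px_g^p=\rho^-D_g^- .$$
Let $\delta=\rho^+-\rho^-$. Since $\pi\rho^++(1-\pi)\rho^-=\kappa$,
$$\rho^+=\kappa+(1-\pi)\delta,\qquad \rho^-=\kappa-\pi\delta,\qquad E-U=n\,\pi(1-\pi)\,\delta. \tag{1}$$

### 2.3 Monotonicity Axioms

An algorithm maps each instance to an allocation. It is *resource monotone* if raising $k$ never lowers an agent's allocation. It is *population monotone* if deleting agents, with $k$ fixed, never lowers a remaining agent's allocation (provided that the result is an instance). We call an algorithm *admissible* if it satisfies equalized odds and population monotonicity.

## 3 Basic Consequences of the Axioms

**Lemma 1.** *Under equalized odds, every group $g$ satisfies*
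$$D_g^+D_g^-\,\delta=\sum_{p>q}d_g^p\,d_g^q\,(p-q)(x_g^p-x_g^q).$$
*If some group consists of a single bucket with label in $(0,1)$, then $\rho^+=\rho^-=\kappa$, and each agent in that bucket receives $\kappa$.*

*Proof.* The left side equals $\sum_{p,q}d_g^pd_g^q\,x_g^p\,[\,p(1-q)-(1-p)q\,]$. The bracket is $p-q$, and pairing $(p,q)$ with $(q,p)$ gives the identity. In the second statement, $\rho^+$ and $\rho^-$ both equal the allocation of an agent in the bucket, so (1) applies with $\delta=0$. ∎

**Lemma 2** ([6, Section 5]). *An admissible algorithm satisfies $x_g^p\le k/(n-D_g+d_g^p)$ for every nonempty bucket with $0<p<1$.*

*Proof.* If the right side exceeds 1, there is nothing to show. Otherwise, delete the other buckets of $g$ and apply Lemma 1 and population monotonicity. ∎

To verify population monotonicity, it suffices to add one agent at a time. Our algorithms are given by formulas that make sense for real bucket sizes. We can therefore let the newcomer's bucket grow at unit speed, with everything else fixed, and use primes for derivatives along this path. It is enough to show that each original agent's allocation is continuous and has a nonpositive derivative at all but finitely many points.

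## 4 Combining Equalized Odds with Population Monotonicity

### 4.1 An Upper Bound on Every Instance

**Theorem 1.** *On every instance, every admissible algorithm satisfies*
$$E\le\frac{k\,(D^++2)}{n-D_{\min}+2}. \tag{2}$$
*Consequently,*
$$E\le\frac{U}{\max\{\kappa,1-\beta\}}+2\le\frac m{m-1}\,U+2. \tag{3}$$
*If no group is empty and all labels lie in $(0,1)$, then (3) holds without the additive 2.*

*Proof.* Let $T=n-D_{\min}+2$. We always have $E\le D^+$. If $k\ge T$, this gives $E\le kD^+/T$, which implies (2). So suppose that $k<T$.

Call the given instance I. Let $g$ be a smallest group and $h$ another group. Form Instance II by adding an agent $j$ with label $1/2$ to $g$ and an agent with label $1$ to $h$. Form Instance III from II by deleting all agents of $g$ except $j$.

Instance III has $T$ agents, so by Lemma 1 both $\rho^+$ and the allocation of $j$ equal $k/T$ there. Group $h$ has the same members in II and III, and it contains a positive agent. By population monotonicity, Instance II therefore has $\rho^+\le k/T$, and $j$ receives some $x_j\le k/T$. In particular, $E_{\mathrm{II}}\le(D^++\frac32)\,k/T$.

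In Instance II, the negative agents of the original population receive $k-E_{\mathrm{II}}-x_j/2$ in total. By population monotonicity, they receive at least this much in Instance I. Hence
$$E_{\mathrm I}\le E_{\mathrm{II}}+x_j/2\le(D^++2)\,k/T,$$
which proves (2).

In both cases, $E\le kD^+/T+2\le U/(1-\beta)+2$. Together with $\kappa E\le\kappa D^+=U$, this gives (3). For the last claim, Lemma 2 shows that every agent of $g$ receives at most $\kappa/(1-\beta)$, so $\rho^+\le\kappa/(1-\beta)$. ∎

To recover Theorem 4 of [6], take two groups, each with $a$ agents labeled 1 and $a^2-a$ agents labeled 0, and let $k=2a$. Equalized odds alone permits efficiency $2a$. But $U=2$, so every admissible algorithm has efficiency at most 6.

### 4.2 Tightness of the Bound

The proof above compares only three instances, whereas an admissible algorithm must respect every possible sequence of arrivals and departures. Nevertheless, the factor cannot be improved.

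**Theorem 2.** *Fix positive rational group proportions with minimum $\beta$, a supply ratio $\kappa\in(0,1)$, and a number $\alpha<1/\max\{\kappa,1-\beta\}$. There are an admissible algorithm and an instance with these parameters, and with all labels in $(0,1)$, such that $E\ge\alpha\,U$ on this instance and on all of its replicas.*

Since $U$ grows without bound under replication, the factor in (3) cannot be lowered even at the price of a larger additive constant. Equal proportions and $\kappa\le1/2$ give the factor $m/(m-1)$.

*Proof sketch.* The full proof is in Appendix A. In the target instance, each group consists of many small buckets whose labels increase by a large factor from one bucket to the next. Whichever agents leave, almost all remaining positive agents then lie in a thin top layer of their group. We give this layer nearly the largest allocation that Lemma 2 allows, which costs the others little.

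The difficulty is to extend this rule to populations that are not subsets of the target. As outside agents arrive, the bonus for the top layer must be withdrawn. If it is withdrawn too quickly, the agents who paid for it gain from an arrival. If it is withdrawn too slowly, they gain when a later arrival pushes the outside agents out of the top layer. A logarithmic rate of withdrawal avoids both violations. ∎

### 4.3 An Algorithm with Linear Gain

The algorithm of Theorem 2 is tailored to one population. We now give a single algorithm that is useful on many. For a nonempty group $g$, let $X,Y$ be the labels of two independent, uniformly random members, and define
$$H_g=\frac{D_g}2\,\mathbb E|X-Y|=\frac1{D_g}\sum_{p>q}d_g^pd_g^q(p-q),\qquad V_g=D_g\,\pi_g(1-\pi_g),\qquad \sigma_g=\frac{H_g}{V_g}.$$
Set $H_g=\sigma_g=0$ if $g$ has at most one nonempty bucket. Since $|X-Y|\le X(1-Y)+Y(1-X)$, we have $H_g\le V_g\le D_g/4$. The number $\sigma_g\in[0,1]$ is Somers' rank statistic [9], that is, $2\,\mathrm{AUC}-1$ for the classifier on $g$. Let
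$$\Delta=\min_{g\ne h}H_g\,\sigma_h .$$

The **rank algorithm** allocates uniformly if $\Delta=0$. Otherwise, it computes
$$\lambda_g=\frac{\Delta}{\sigma_g},\qquad r_g^p=\frac1{D_g}\Big(\sum_{q<p}d_g^q-\sum_{q>p}d_g^q\Big),\qquad \psi=\min\Big\{1,\frac{n-k}{D_{\min}}\Big\},$$
and allocates
$$x_g^p=\frac kn+\frac{k\,\psi}{4n^2}\,z_g^p,\qquad\text{where}\quad z_g^p=\lambda_g\,r_g^p+\Delta\,(\pi_g-\pi).$$
We set $\psi=1$ if $D_{\min}=0$. Note that $\psi=1$ whenever $k\le n/2$.

**Theorem 3.** *The rank algorithm satisfies equalized odds, resource monotonicity, and population monotonicity. Its gain is*
$$\tfrac14\,\kappa\,\psi\,\pi(1-\pi)\,\Delta ,$$
*which is at least a $\kappa\psi\min_gH_g/(4n)$ fraction of the gain of the optimal equalized-odds allocation.*

The gain scales linearly under replication, and the guaranteed fraction does not change. In comparison, the algorithm of [6, Proposition 6] gives each agent at most $k/(n-\frac12)$, so its gain is at most $k/(2n-1)<1$.

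*Proof.* Except for population monotonicity, all claims are trivial when $\Delta=0$. Let $\Delta>0$. For distinct groups $f$ and $a$, we have $\Delta\le H_a\sigma_f$ and $\Delta\le H_f\sigma_a\le H_f$. Hence $\lambda_f\le H_a\le V_a$ and $\lambda_f\le V_f$. It follows that
$$\lambda_f\le H_a\ \ (f\neq a),\qquad \Delta\le\lambda_f\le\frac{D_{\min}}4,\qquad |z_g^p|\le\frac{D_{\min}}2\le\frac n4. \tag{4}$$

*Equalized odds and feasibility.* We have $\sum_pd_g^pr_g^p=0$ and $\sum_pp\,d_g^pr_g^p=H_g$. Since $\lambda_gH_g=\Delta V_g$, the mean of $z$ over the positive agents of $g$ is
$$\Delta(1-\pi_g)+\Delta(\pi_g-\pi)=\Delta(1-\pi).$$
Its mean over the negative agents is $-\Delta\pi_g+\Delta(\pi_g-\pi)=-\Delta\pi$. Neither depends on $g$, so equalized odds holds, and $z$ sums to zero over all agents. By (4), $|x_g^p-\kappa|\le\kappa(1-\kappa)/8$, so $x_g^p\in[0,1]$.

*Gain.* The gain is $D^+\cdot\frac{k\psi}{4n^2}\,\Delta(1-\pi)$, as claimed. By Lemma 1, every equalized-odds allocation has $\delta\le\sigma_h$ for all $h$. By (1), its gain is at most $n\pi(1-\pi)\min_h\sigma_h$. The claimed fraction follows from $\Delta\ge\min_gH_g\cdot\min_h\sigma_h$.

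*Resource monotonicity.* As a function of $k$, the product $k\psi$ is continuous, and its slope has absolute value at most $n/D_{\min}$. By (4), $x_g^p$ has slope at least $1/n-1/(8n)>0$.

*Population monotonicity.* Let bucket $(a,q)$ grow. Then $\Delta$ is zero along the whole path, positive along the whole path, or zero only at the start. In the first case the allocation stays uniform, and in the second it is clearly continuous. In the third, group $a$ starts with a single bucket $p\ne q$. As we approach the start, $H_a\to0$. So by (4), $\Delta\to0$ and $\lambda_f\to0$ for $f\ne a$. Moreover, $r_a^p\to0$ while $\lambda_a$ stays bounded. Thus each original agent's allocation is again continuous.

It remains to bound derivatives where $\Delta>0$. With $X,Y$ drawn from group $a$,
$$H_a'=\mathbb E|q-X|-\tfrac12\,\mathbb E|X-Y|\in[0,1],\qquad V_a'=q(1-\pi_a)^2+(1-q)\pi_a^2\in[0,1],$$
where $H_a'\ge0$ by the triangle inequality.

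We claim that $|\lambda_f'|\le1$ for every group $f$. The products $H_g\sigma_h$ are rational functions along the path. So the path splits into finitely many intervals, on each of which one pair $(g,h)$ attains the minimum and $\lambda_f=H_g\sigma_h/\sigma_f$. There are four cases.

- If $f\ne a$, then $\lambda_f$ is a constant times $1$, $H_a$, or $H_a/V_a$. Its logarithmic derivative lies in $[-1/V_a,\,1/H_a]$, and $\lambda_f\le H_a\le V_a$.
- If $f=a=h$, then $\lambda_f=H_g$ is constant.
- If $f=a=g$, then $\lambda_f=\sigma_hV_a$ has derivative in $[0,1]$.
- If $f=a\notin\{g,h\}$, then $\lambda_f$ is a constant times $V_a/H_a$, so $|\lambda_f'|\le\lambda_f/H_a$. Comparing $(g,h)$ with the pair $(a,h)$ shows that $H_g\le H_a$. By (4), $\lambda_f\le H_g\le H_a$.

This proves the claim. Writing $\Delta=\lambda_f\sigma_f$ for some $f\ne a$ also gives $|\Delta'|\le1$.

For any bucket $(g,p)$, we have $|(r_g^p)'|\le2/D_g$, $|\pi_g'|\le1/D_g$, and $|\pi'|\le1/n$. The product rule and (4) yield
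$$|(z_g^p)'|\le1+\tfrac12+1+\tfrac12=3.$$
Where $\psi$ is not locally equal to 1, we have $\psi'=(1-\psi D_{\min}')/D_{\min}\in[0,1/D_{\min}]$. Hence $|(\psi z_g^p)'|\le7/2$, and
$$(x_g^p)'=\frac k{n^2}\Big(-1+\frac{(\psi z_g^p)'}4-\frac{\psi z_g^p}{2n}\Big)\le\frac k{n^2}\Big(-1+\frac78+\frac18\Big)=0. \qquad∎$$

### 4.4 Optimality on Individual Instances

Call an instance *$\gamma$-spread* if $H_g\ge\gamma D_g>0$ for all $g$. This means that the labels of two random members of any group differ by at least $2\gamma$ on average.

**Corollary 1.** *On a $\gamma$-spread instance, let $G=\kappa\min\{D_{\min},\,n-k\}$. The rank algorithm gains at least $\gamma^3G$, and no admissible algorithm gains more than $2G$.*

*Proof.* We have $\sigma_h\ge4\gamma$ for all $h$, so $\Delta\ge4\gamma^2D_{\min}$. By concavity, $\pi(1-\pi)\ge\sum_gV_g/n\ge\gamma$. Theorem 3 now gives the lower bound.

For the upper bound, note that $D_{\min}\ge2$. By (2), the gain is at most
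$$\frac{k\,\big(\pi(D_{\min}-2)+2\big)}{n-D_{\min}+2}\le2\kappa D_{\min}.$$
It is also at most $D^+(1-\kappa)\le n-k$. If $n-k<D_{\min}$, then $\kappa>1/2$, so $n-k\le2\kappa(n-k)$. ∎

The rank algorithm can be nearly optimal even when $\gamma$ is tiny, for instance when a binary classifier flags few agents.

**Proposition 1.** *Suppose that every group has two buckets, that their labels differ by at least $\tau>0$, that the lower label is positive, and that the higher bucket holds at most a fraction $\alpha<1$ of the group. Then the rank algorithm achieves at least a $\psi\,\tau\,(1-\alpha)^3(1-\pi)/4$ fraction of the gain of any admissible algorithm.*

*Proof.* Let $\Delta=H_g\sigma_h$ with $g\ne h$. Let $b$ be the size of the higher bucket of $g$, so that $H_g\ge\tau(1-\alpha)b$. Consider an admissible algorithm with $\delta>0$ on this instance. Let it give $x$ and $x-y$ to the agents in the higher and lower buckets of $h$.

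If $k\le n-b$, delete the higher bucket of $g$. By Lemma 1, the new instance has $\delta=0$, and all agents of $h$ receive $k/(n-b)$. Hence $x\le k/(n-b)$, and this also holds trivially if $k>n-b$. It follows that $x-\kappa\le\kappa b/((1-\alpha)n)$.

In the original instance, Lemma 1 gives $\delta=\sigma_hy$, so $y>0$. Let $\theta\ge1-\alpha$ be the fraction of the negative agents of $h$ that lie in its lower bucket. Then $\rho^-=x-\theta y$ and $\rho^+\le x$, so $\delta\le\theta y$. By (1),
$$x-\kappa=\theta y-\pi\delta\ge(1-\pi)\theta y\ge(1-\pi)(1-\alpha)\,\delta/\sigma_h .$$
The gain $n\pi(1-\pi)\delta$ is therefore at most
$$\frac{\kappa\pi\sigma_hb}{(1-\alpha)^2}\le\frac{\kappa\pi\Delta}{\tau(1-\alpha)^3}.$$
Comparing with Theorem 3 completes the proof. ∎

For $k\le n/2$, this fraction tends to $1/4$ as $\alpha\to0$ and the labels approach 0 and 1. Thus the constant $1/4$ in the gain formula of Theorem 3 cannot be replaced by any constant above 1, for any admissible algorithm.

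### 4.5 Groups That Have Not Yet Appeared

The positive results need every group to be present. If an agent from an unrepresented group may still arrive, the gain is less than one unit, and we can determine it exactly for perfect classifiers. The next proposition also holds if the list of groups is unbounded.

**Proposition 2.** *If some group is empty, every admissible algorithm has $E\le\min\{D^+,\,k(D^++1)/(n+1)\}$. One admissible algorithm attains this value on all instances with labels in $\{0,1\}$.*

*Proof.* Add an agent with label $1/2$ to the empty group. By Lemma 1, the original negative agents then receive $D^-k/(n+1)$ in total. They received at least this much before, which gives the bound.

For the algorithm, allocate uniformly unless all labels are in $\{0,1\}$. In that case, give
$$t=\min\Big\{1,\ \frac{k}{n+1}\Big(1+\frac1{D^+}\Big)\Big\}\ge\kappa$$
to each agent labeled 1, and divide the rest equally. Agents labeled 0 then receive between $k/(n+1)$ and $k/n$. Equalized odds holds, and the efficiency is as claimed.

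Every agent always receives at least $k/(n+1)$. After one arrival, she receives either at most $k/(n+1)$ or the new value of $t$. In the latter case she previously received the old value of $t$, which is no smaller. ∎

## 5 Discussion

The smallest group controls how much use an admissible algorithm can make of a classifier. This explains the experiments in [6], where a linear-programming bound on FICO data stays within a few percentage points of uniform allocation. The smallest group in that dataset [2] contains about 4.5% of the individuals. Theorem 1 therefore limits the improvement over uniform allocation to less than 5%, plus two units, and no better credit score could raise this limit.

At the same time, population monotonicity is substantially weaker than consistency, which together with equalized odds forces uniform allocation [6, Theorem 3]. When all groups are well represented and their scores are spread out, a gain linear in the population is available, along with resource monotonicity.

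Two questions remain open. The instances in Theorem 2 have very small base rates, and we do not know the optimal factor for a prescribed base rate. Also, the bounds in Corollary 1 separate as $\gamma\to0$. We do not know whether a single admissible algorithm achieves a universal constant fraction of the best admissible gain on all instances.

# Appendix

## A Formal Proof of Theorem 2

Write $\hat\beta_g$, $\hat\beta$, and $\hat\kappa$ for the prescribed proportions, their minimum, and the supply ratio. Choose $\eta>0$ so small that
$$T:=\max\{\hat\kappa,1-\hat\beta\}+\eta<1\qquad\text{and}\qquad1+(1-\eta)(1/T-1)\ge\alpha.$$
Note that $T>1/2$ and $\hat\beta>\eta$. Let $\epsilon$ be the reciprocal of a sufficiently large integer. All constants in $O(\cdot)$ depend only on $\eta$. We write $(y)_+=\max\{y,0\}$.

If $k=0$, we allocate nothing. Otherwise, we measure the supply and all bucket sizes in units of $k/\hat\kappa$, so that the supply becomes $\hat\kappa$. This does not affect per-agent allocations, and population monotonicity only compares instances with the same unit.

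### A.1 The Construction

Let $L=\epsilon^{-2}$, and let $p_l=\epsilon^{4(L+1-l)}$ for $l=1,\dots,L$. The *target* population has $\hat d_g^{p_l}=\hat\beta_g\epsilon^2$, and $\hat d_g^p=0$ for all other labels. Its total size is 1. The sizes are rational, so the target represents an instance with the prescribed parameters, as well as all of its replicas.

For an arbitrary population, define the missing and excess masses
$$\mu=\sum_{g,p}(\hat d_g^p-d_g^p)_+,\qquad\xi_g=\sum_p(d_g^p-\hat d_g^p)_+,\qquad\xi=\sum_g\xi_g .$$
Then $n=1-\mu+\xi$. Let $s=\xi/\epsilon$ and $\varphi(s)=\big(1-\frac12\ln(1+2s)\big)_+$. This function vanishes for $s\ge4$ and satisfies
$$2s\,\varphi(s)\le1. \tag{5}$$
Indeed, with $y=2s>0$, inequality (5) follows from $2/y+\ln(1+y)\ge2$. The left side is minimized at $y=1+\sqrt3$, where it equals $\sqrt3-1+\ln(2+\sqrt3)>2.04$.

Define the *bonus* $B=B_0\,\varphi(s)$, where
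$$B_0=(1-\eta)\Big(\frac1T-\frac1{1-\mu}\Big)\ \text{ if }1-\mu>T,\qquad B_0=0\ \text{ otherwise.}$$
Call the population *active* if $B>0$. On inactive populations, we allocate uniformly. An active population has $\xi<4\epsilon$ and $1/2<n<2$, and every group satisfies
$$D_g\ge\hat\beta-\mu\ge1-\mu-T+\eta>\eta.$$
Consequently,
$$\frac{B_0}{2D_g}\le\frac{1-\eta}{2T(1-\mu)}\le\frac{1-\eta}{(1-\mu)^2}=\frac{1-\eta}{n^2}+O(\epsilon). \tag{6}$$

Fix a group $g$ of an active population, and abbreviate $d_l=d_g^{p_l}$. Define
$$A_l=\sum_{j>l}\min\{d_j,\hat\beta_g\epsilon^2\},\qquad F_l=\sum_{j>l}d_j,\qquad w_l=\min\Big\{1,\frac{A_l}\epsilon\Big\},\qquad c_l=\sum_{j<l}\frac{p_j}{p_l}\,d_j\,\frac{w_j}{F_j},$$
where $w_j/F_j$ is read as $1/\epsilon$ if $F_j=0$. An agent with label $p_l$ has *weight* $w=w_l$ and *correction* $c=c_l$. An agent with any other label has $w=c=0$. Let
$$W_g=\sum_ld_l(w_l-c_l),\qquad\Lambda_g=\frac{n\,D_g^-}{D^-\,W_g}.$$
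We will see that $W_g>0$. An agent of group $g$ receives
$$x=\hat\kappa\Big(\frac1n+B-B\,\Lambda_g\,(w-c)\Big). \tag{7}$$

### A.2 Feasibility and Efficiency

We have $w_j/F_j\le1/\epsilon$, and $p_j/p_l\le\epsilon^4$ for $j<l$. Hence $0\le c=O(\epsilon^3)$. Setting $C_g=D_g-\sum_ld_lw_l$, we obtain $W_g=D_g-C_g+O(\epsilon^3)$. Moreover,
$$0\le C_g\le\xi_g+\sum_l\min\{d_l,\hat\beta_g\epsilon^2\}\,(1-A_l/\epsilon)_+\le\xi_g+\frac\epsilon2+\epsilon^2 ,$$
because the sum is a left Riemann sum, with mesh at most $\epsilon^2$, of the nonincreasing function $A\mapsto(1-A/\epsilon)_+$. In particular, $W_g=D_g-O(\epsilon)>0$.

All target labels are at most $\epsilon^4$. So $D^+=O(\epsilon)$ and $D^+-D_g^+\le\xi-\xi_g+\epsilon^4$. Expanding $\Lambda_g$ and using $D^+/n\le D^+/D_g$, we get
$$\Lambda_g=1+\frac{D^+}n+\frac{C_g-D_g^+}{D_g}+O(\epsilon^2)\le1+\frac{\epsilon+2\xi}{2D_g}+O(\epsilon^2). \tag{8}$$
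The expansion also shows that $|\Lambda_g-1|=O(\epsilon)$. Since $1/n+B\le1/T$ and $\hat\kappa/T\le1-\eta$, formula (7) gives
$$0<\hat\kappa\big(1/n-O(\epsilon)\big)\le x\le1-\eta+O(\epsilon^3)<1 .$$

Exchanging the order of summation gives $\sum_lp_ld_lc_l=\sum_jp_jd_jw_j$. Thus $w-c$ sums to 0 over the positive agents of $g$, and to $W_g$ over its negative agents. The mean allocations in $g$ are therefore
$$\rho^+=\hat\kappa\Big(\frac1n+B\Big),\qquad\rho^-=\hat\kappa\Big(\frac1n+B-\frac{Bn}{D^-}\Big).$$
They do not depend on $g$, and $D^+\rho^++D^-\rho^-=\hat\kappa$. So (7) is a feasible equalized-odds allocation.

At the target, $\mu=\xi=0$ and $n=1$, so $E/U=1+(1-\eta)(1/T-1)\ge\alpha$.

### A.3 Population Monotonicity

Let a bucket with label $q$ grow, and follow an agent of group $g$. The factor $\Lambda_g(w-c)$ is bounded on active populations, so her allocation is continuous where the path enters or leaves the active region. Outside that region, her allocation $\hat\kappa/n$ decreases. Inside it, all quantities are continuous and piecewise smooth with finitely many pieces, and we show that $x'<0$.

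We first bound the derivative of the correction. If $F_j\le\hat\beta\epsilon^2$, then $A_j=F_j$ and $w_j/F_j=1/\epsilon$. Otherwise, $|(w_j/F_j)'|\le2/(\epsilon F_j)=O(\epsilon^{-3})$. Hence $|c'|=O(\epsilon)$, and $W_g'=D_g'-C_g'+O(\epsilon)$.

Let $\chi=1$ if the growing bucket belongs to $g$, and $\chi=0$ otherwise. In both cases below, we will see that $|C_g'|\le5$ and $|B'|=O(1/\epsilon)$. Logarithmic differentiation then gives
$$\Lambda_g'=\frac qn+\chi\,\frac{C_g'-q}{D_g}+O(\epsilon), \tag{9}$$
and so $(B\Lambda_gc)'=O(\epsilon)$. Since $w'\ge0$, formula (7) yields
$$\frac{x'}{\hat\kappa}\le-\frac1{n^2}+B'(1-\Lambda_gw)-B\,\Lambda_g'\,w+O(\epsilon). \tag{10}$$

*Case 1: the growing bucket is above its target size.* Here $\xi'=1$, while $\mu$ and all weights are constant. Suppose that $\chi=1$. If $q$ is not a target label, then $C_g'=1\ge q$. If it is, then $C_g'\in[0,1]$ and $q\le\epsilon^4$. So for either value of $\chi$, equation (9) gives $\Lambda_g'\ge-O(\epsilon)$.

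Next, $B'=-B_0/(\epsilon+2\xi)$. By (8) and (6),
$$B'(1-\Lambda_gw)\le\frac{B_0\,(\Lambda_g-1)}{\epsilon+2\xi}\le\frac{B_0}{2D_g}+O(\epsilon)\le\frac{1-\eta}{n^2}+O(\epsilon).$$
Thus (10) is at most $-\eta/n^2+O(\epsilon)$.

*Case 2: the growing bucket is below its target size.* Here $q=p_j\le\epsilon^4$ for some $j$, $\mu'=-1$, and $\xi$ is constant. If $\chi=1$, then
$$C_g'=1-w_j-\frac1\epsilon\sum_{l<j:\ A_l<\epsilon}d_l .$$
If the sum is empty, then $C_g'\in[0,1]$. Otherwise, let $i$ be its smallest index. Then $A_j\le A_i<\epsilon$, so $w_j=A_j/\epsilon$, and
$$\sum_{i\le l<j}d_l\le\xi+\epsilon^2+A_i-A_{j-1}\le\xi+\epsilon^2+\epsilon-A_j .$$
Hence $-s-\epsilon\le C_g'\le1$. For either value of $\chi$, equation (9) gives $\Lambda_g'\ge-s/D_g-O(\epsilon)$. By (5) and (6),
$$-B\,\Lambda_g'\,w\le w\,\frac{B_0\,s\,\varphi(s)}{D_g}+O(\epsilon)\le w\,\frac{1-\eta}{n^2}+O(\epsilon).$$
Finally, $B'=(1-\eta)\varphi(s)/(1-\mu)^2$, so
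$$B'(1-\Lambda_gw)\le(1-w)\,\frac{1-\eta}{n^2}+O(\epsilon).$$
Again, (10) is at most $-\eta/n^2+O(\epsilon)$.

Since $n<2$, the derivative is negative in both cases once $\epsilon$ is small enough in terms of $\eta$. The algorithm is therefore population monotone. ∎
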